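# Mesh Independence of the Flattened Aggregate Constraint Homotopy Method for Smooth Semi-Infinite Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a nonconvex semi-infinite program is discretized and solved by the flattened aggregate constraint homotopy method, each grid has its own homotopy path, and different paths may lead to different KKT points. We show that this is rare for smooth problems. Suppose that there are $n$ variables, that the index set is compact and semialgebraic in $R^d$, that the data are $C^k$ with $k>2n(d+1)$, and that the usual boundedness, Slater, positive independence and normal cone conditions hold. Let $\eta$ bound the sum of the discretization error and the flattening width. For almost every interior starting point, the paths stopped at a fixed positive value of the homotopy parameter converge to a single arc as $\eta\to0$. If the KKT points are strongly regular, then all grids lead to within $O(\sqrt\eta)$ of the same KKT point, except for a set of measure $O(\eta^{1/2-n(d+1)/k})$ in any compact set of interior starting points. Without strong regularity, the full paths converge after almost every small linear perturbation of the objective. For analytic data the exponent is $1/2$, and an example shows that this is optimal.

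## 1. Introduction

Our subject is the semi-infinite programming problem

$$\min\ f(x)\quad\text{s.t.}\quad g(x,y)\le0\ \text{ for all } y\in Y, \tag{1}$$

where $x\in R^n$ and $Y\subset R^d$, $d\ge1$, is a nonempty compact semialgebraic set, for instance a finite union of boxes. Neither $f$ nor $g$ is assumed convex. Replacing $Y$ by a grid $y_1,\dots,y_m$ gives a program with few variables and many constraints.

For such programs, Zhou and Yu [1] introduced the flattened aggregate constraint homotopy (FACH) method and a modified version (MFACH), building on [2, 3]. They proved that, for a fixed set of constraints and almost every starting point, a smooth path leads to a KKT point. Their tables show something that this theorem does not explain. In every successful run on a given problem, the method returns the same objective value, although $m$ varies by up to four orders of magnitude. This suggests a question: *is the KKT point selected by the homotopy independent of the grid, and with what probability?*

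The theory of discretization identifies the limits of solutions and stationary points, and gives rates near a given solution [4–6]. The mesh independence principle for Newton's method [7] is also local. These results do not say which of several KKT points a global method reaches. KKT curves of one-parameter semi-infinite programs were described in [8, 9] under regularity conditions or for generic data, whereas a probability-one method [10] must take the constraints as they are. Sard-type theorems are known for semialgebraic problems [11] and for certain nonsmooth functions arising in semi-infinite programming [12], but they do not address the selection made by a homotopy path.

The difficulty is that the limit of the FACH equations is only Lipschitz, even for $C^\infty$ data, so the parameterized Sard theorem does not apply to it. Alberti, Bianchini and Crippa [13] showed that the level sets of a Lipschitz map from $R^{n+1}$ to $R^n$, $n\ge2$, can branch for a set of values of positive measure. Near a branch point, arbitrarily close approximations may take different turns.

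In this paper, we exclude such branching for almost every starting point and measure the starting points that come close to it. We assume the conditions of [1], adapted to (1), and $C^k$ data with $k>2n(d+1)$. Theorem 12 shows that the paths converge to one arc, either up to a positive stopping level or, after a generic linear perturbation of $f$, up to the KKT point. It allows infinite active index sets and degenerate maxima of $g(x,\cdot)$. Corollary 13 treats the unperturbed objective when the KKT points are strongly regular. For analytic data, uniform grids of width $h$ on boxes and flattening width $O(h^2)$, the exceptional starting points have measure $O(h)$. Example 14 shows that this order is attained.

The proof uses Robinson's normal map [14], an estimate of Brøndsted–Rockafellar type [15], Hardt's triviality theorem [16], and Yomdin's idea of proving quantitative Sard theorems by piecewise polynomial approximation [17, 18]. Yomdin's method cannot be applied to the normal map itself, which is not smooth. We apply it to the constraint family, and arrange that the resulting normal map has only polynomially many local forms.

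Section 2 describes the discretized homotopy and its limit. Section 3 proves mesh independence, Section 4 gives the example, and Section 5 concludes. We end this section with notation, a definition and a lemma.

Put $G(x)=\max_{y\in Y}g(x,y)$, $\Omega=\{G\le0\}$ and $\Omega^0=\{G<0\}$. For $x\in\Omega$, let $N(x)$ be the convex cone generated by the vectors $\nabla_xg(x,y)$ with $y\in Y$ and $g(x,y)=0$. It is $\{0\}$ if there are none. Lebesgue measure is written $|\cdot|$. A *box* is a product of nondegenerate compact intervals, and an *arc* is a homeomorphic image of $[0,1]$. *Definable* means globally subanalytic, which includes semialgebraic.

**Definition 1.** A point $\bar x\in\Omega$ is a *KKT point* if $0\in\nabla f(\bar x)+N(\bar x)$. It is *strongly regular* if, for every $b$ near $0$, the inclusion $b\in\nabla f(x)+N(x)$ has exactly one solution near $\bar x$, and this solution is Lipschitz in $b$.

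**Lemma 2** (see [16], [19, Chapter 9] and [18, Chapter 5]).

1. *Let $F:S\to R^l$ be continuous and definable, and let $S_0\subset S$ be definable. Then $R^l$ has a finite definable partition with the following property. Over each piece $U$, the pair $(F^{-1}(U),F^{-1}(U)\cap S_0)$ is definably homeomorphic to a product $U\times(L,L_0)$, with $F$ corresponding to the projection.*
2. *Let $\{\Sigma_\pi\}$ be a definable family of subsets of $R^n$ of dimension less than $n$, and let $P$ be bounded. For $0<\delta\le1$, the points of $P$ within distance $\delta$ of $\Sigma_\pi$ have measure at most $C\delta$, with $C$ independent of $\pi$ and $\delta$.*

## 2. The Flattened Aggregate Constraint Homotopy and Its Limit

The following assumptions hold throughout. The first three are those of [1], written for (1).

**Assumption 3.** $\Omega$ is bounded and $\Omega^0\ne\emptyset$.

**Assumption 4.** If $G(x)=0$, then $0\notin\operatorname{conv}\{\nabla_xg(x,y): y\in Y,\ g(x,y)=0\}$.

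**Assumption 5** (normal cone condition). If $G(x)=0$, then $(x+N(x))\cap\Omega^0=\emptyset$.

**Assumption 6.** Either $f$ and $g$ are $C^k$ near $R^n$ and $R^n\times Y$ with $k>2n(d+1)$, and we put $\gamma=\frac12-\frac{n(d+1)}k$; or they are real analytic there, and we put $\gamma=\frac12$.

Fix a compact set $\widehat\Omega\subset\Omega^0$ of starting points and a closed ball $\mathbb B$ whose interior contains $\Omega$. By Assumption 4, Carathéodory's theorem and compactness, there are $\omega,c>0$ such that $G>\omega$ on $\partial\mathbb B$ and, with $D=\{x\in\mathbb B:G(x)<\omega\}$,

$$\Big\|\sum_i\beta_i\nabla_xg(x,y_i)\Big\|\ge2c\sum_i\beta_i\quad\text{if } x\in\overline D,\ \beta_i\ge0,\ y_i\in Y,\ g(x,y_i)\ge-\omega. \tag{2}$$

Constants denoted by $C$ never depend on the grid or on the parameters of the flattened function.

### 2.1. The Discretized Homotopy

Given $y_1,\dots,y_m\in Y$, write $g_i=g(\cdot,y_i)$. The flattened aggregate constraint function of [1] is

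$$\widehat g(x,t)=\theta t\ln\Big(\sum_{i=1}^m\varphi(g_i(x),t)\,e^{g_i(x)/\theta t}+e^{-\varepsilon(t)/\theta t}\Big),\qquad\varepsilon(t)=c_1t+c_2,$$

where $0<\theta\le1$ and $c_1,c_2>0$. The $C^2$ cutoff $\varphi(z,t)$ is nondecreasing in $z$, vanishes for $z\le-\alpha\varepsilon(t)$ with $\alpha>1$, and equals $1$ for $z\ge-\varepsilon(t)$. Both polynomial cutoffs in [1] have these properties.

Let $u=\nabla_x\widehat g$ for the FACH. For the MFACH, omit from $u$ the terms containing $\partial\varphi/\partial z$. In both cases, the definition gives:

- **(F1)** $u=\sum_i\beta_i\nabla g_i$ with $\beta_i\ge0$, and $\beta_i=0$ if $g_i\le-\alpha\varepsilon(t)$.
- **(F2)** $\widehat g\ge-\varepsilon(t)$, with equality if all $g_i\le-\alpha\varepsilon(t)$. If the inequality is strict, then $\sum_i\beta_i>0$.
- **(F3)** If $\widehat g<0$, then all $g_i<0$.

We allow a linear term $q^Tx$, $\|q\|\le1$, to be added to the objective. For $x^0\in\widehat\Omega$ and $\lambda^0>0$, the homotopy is

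$$H(x,\lambda,t)=\begin{pmatrix}(1-t)\big(\nabla f(x)+q+\lambda u(x,t)\big)+t(x-x^0)\\ \lambda\widehat g(x,t)-t\lambda^0\widehat g(x^0,1)\end{pmatrix}=0. \tag{3}$$

**Definition 7.** A *scheme* is a choice of grid, of $\theta,c_1,c_2,\alpha,\varphi,\lambda^0$, and of FACH or MFACH. Its *error* is

$$\max_{x\in\mathbb B}\big(G(x)-\max_ig_i(x)\big)+\alpha(c_1+c_2).$$

For a stopping level $t_c\in[0,1)$, its *path* $\Gamma$ is the connected component of $(x^0,\lambda^0,1)$ in the zero set of $H$ in $\{\lambda>0,\ t>0,\ t_c\le t\le1\}$. Let $\overline\Gamma$ be the closure of the projection of $\Gamma$ to the $(x,t)$-space. An *output* is a point $x$ with $(x,t_c)\in\overline\Gamma$.

When [1, Theorem 13] applies and $t_c=0$, the set $\Gamma$ is the smooth path of that theorem, and the outputs are KKT points of the discretized problem. The discretized set need not inherit Assumption 5, so we prove existence directly.

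**Proposition 8.** *There is $\eta_0>0$ such that, for every scheme with error at most $\eta_0$ and all $x^0,q,t_c$, the path stays in $\{x\in D\}$ and has an output.*

*Proof.* Let the error be $\eta\le\eta_0$, where $\eta_0<\omega$ and $G\le-\eta_0$ on $\widehat\Omega$. Then $\widehat g(x^0,1)=-\varepsilon(1)$. At every zero of $H$ with $\lambda>0$, we therefore have $\widehat g<0$ and, by (F2), $\lambda\ge t\lambda^0$. By (F3), $G(x)\le\eta$ at such a zero if $x\in\mathbb B$. Hence the path cannot reach $\partial D$.

It suffices to treat $t_c>0$, because the path for $t_c=0$ contains all the others. Suppose that $\lambda\to\infty$ along a sequence in $\Gamma$, and let $(x,t)$ be a limit point. Then $\widehat g(x,t)=0$, so $u(x,t)\ne0$ by (F1), (F2) and (2). The first equation of (3) forces $t=1$. It also shows that $x^0-x$ is a nonnegative combination of gradients $\nabla g_i(x)$ with $g_i(x)\ge-\eta$, and we have $|G(x)|\le\eta$.

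If this happened for arbitrarily small $\eta$, then (2) and Carathéodory's theorem would give, in the limit, a point $x$ with $G(x)=0$ and $(x+N(x))\cap\widehat\Omega\ne\emptyset$. This contradicts Assumption 5. Thus $\Gamma$ is compact if $\eta_0$ is small.

At $t=1$, the only zero of $H$ is $(x^0,\lambda^0)$, and it is nondegenerate. By the Leray–Schauder continuation principle, $\Gamma$ meets the level $t=t_c$. □

### 2.2. The Limit Equation

The candidate for the limit of the paths is the component $\Gamma_*$ of $(x^0,1)$ in

$$Z=\{(x,t)\in\Omega\times[t_c,1]:\ 0\in(1-t)(\nabla f(x)+q)+t(x-x^0)+N(x)\}.$$

We consider two settings.

- **Setting I.** Here $t_c>0$ and $q=0$, and the *parameter* is $x^0\in\widehat\Omega$. Put
$$\tau=(1-t)/t,\quad A(x)=x,\quad B(x)=\nabla f(x),\quad b=x^0.$$
- **Setting II.** Here $t_c=0$, and the *parameter* is $(x^0,q)\in\widehat\Omega\times\{\|q\|\le1\}$. With $a=x^0+q$, put
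$$\tau=1-t,\quad A(x)=x-a,\quad B(x)=\nabla f(x)-x+a,\quad b=-q.$$

In both settings, $\tau$ ranges over an interval $[0,T]$ and $b$ lies in a compact set $P$. We use $t$ and $\tau$ interchangeably. The inclusion defining $Z$ and the first equation of (3) become, respectively,

$$b-A(x)-\tau B(x)\in N(x),\qquad b-A(x)-\tau B(x)=\tau\lambda u(x,t). \tag{4}$$

In Setting II, all estimates below are uniform in $a$, which lies in a compact set.

Choose $R_0$ with $\|b-A(x)-\tau B(x)\|\le R_0-2$ for all $x\in\mathbb B$, $\tau\in[0,T]$ and $b\in P$, and choose $\Lambda>R_0/c$. Multiplying by smooth cutoffs equal to $1$ near $\mathbb B\times Y$ and $\mathbb B$, we may assume that $g,A,B$ have compact support. The sets $\Omega$ and $D$ keep their original meaning. Define

$$\psi=\Lambda\max\{G,0\},\qquad M=\Lambda\big(1+\sup\|\nabla^2_{xx}g\|\big).$$

Then $\psi+\frac M2\|\cdot\|^2$ is convex. The subdifferential $\partial\psi(x)$ is the convex hull of the gradients of those functions among $0$ and $\Lambda g(\cdot,y)$ that attain the maximum at $x$. Put

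$$X(w)=\operatorname*{argmin}_x\big(\psi(x)+M\|x-w\|^2\big),\qquad V(w)=2M(w-X(w)).$$

These maps are Lipschitz, and $w\mapsto(X(w),V(w))$ parameterizes the graph of $\partial\psi$, with inverse $(x,v)\mapsto x+v/2M$.

We need the following stability estimate. Suppose that

$$\psi(x')\ge\psi(x)+v^T(x'-x)-\tfrac M2\|x'-x\|^2-\zeta\quad\text{for all }x', \tag{5}$$

and let $w=x+v/2M$. Take $x'=X(w)$ and add the subgradient inequality for $V(w)=v-2M(x'-x)$ at $x'$. This gives $M\|x'-x\|^2\le\zeta$, so

$$\|X(w)-x\|\le\sqrt{\zeta/M},\qquad\|V(w)-v\|\le2\sqrt{M\zeta}. \tag{6}$$

Finally, define the normal map, its approximate level sets, and the *lift* of a point:

$$\Phi(w,\tau)=A(X(w))+\tau B(X(w))+V(w),$$

$$Z_\delta(b)=\{(w,\tau)\in R^n\times[0,T]:\ X(w)\in\Omega,\ \|\Phi(w,\tau)-b\|\le\delta\},$$

$$\operatorname{lift}(x,\tau)=\Big(x+\frac{b-A(x)-\tau B(x)}{2M},\ \tau\Big).$$

For $\delta\le1$, the sets $Z_\delta(b)$ are compact and lie in a fixed box $Q_0=[-R,R]^n\times[0,T]$.

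**Proposition 9.** *After decreasing $\eta_0$ if necessary, the following hold.*

1. *If $X(w)\in D$, $\tau\in[0,T]$ and $\|\Phi(w,\tau)-b\|\le1$, then $X(w)\in\Omega$.*
2. *The lift is a homeomorphism of $Z$ onto $Z_0(b)$, with inverse $(w,\tau)\mapsto(X(w),\tau)$.*
3. *Let $(x,\lambda,t)$ be a zero of (3) with $x\in D$, $\lambda>0$ and $t_c\le t\le1$, for a scheme with error at most $\eta\le\eta_0$. Then the lift $(w,\tau)$ of $(x,\tau)$ lies in $Z_{C\sqrt\eta}(b)$, and $\|X(w)-x\|\le C\sqrt\eta$. The same holds for all points of $\overline\Gamma$.*

*Proof.* (1) If $G(X(w))>0$, then (2) gives $\|V(w)\|\ge2\Lambda c>R_0$. But the hypothesis gives $\|V(w)\|\le R_0-1$.

(2) For $x\in\Omega$, we have $\partial\psi(x)\subset N(x)$. By (2), every $v\in N(x)$ with $\|v\|\le R_0$ belongs to $\partial\psi(x)$. Now use (4).

(3) By (4) and (F1), the vector $v=b-A(x)-\tau B(x)$ equals $\sum\beta_i\nabla g_i(x)$, with $\beta_i\ge0$ and only indices for which $g_i(x)\ge-\eta$. By (2), $\sum\beta_i\le\Lambda$. Hence

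$$\psi(x')\ge\sum_i\beta_ig_i(x')\ge-\Lambda\eta+v^T(x'-x)-\tfrac M2\|x'-x\|^2.$$

Since $\psi(x)\le\Lambda\eta$, inequality (5) holds with $\zeta=2\Lambda\eta$. By (6), $\|X(w)-x\|$ and $\|\Phi(w,\tau)-b\|$ are at most $C\sqrt\eta$. As $G(x)\le\eta$, we get $X(w)\in D$ for small $\eta$, and item 1 applies. The last assertion follows by continuity. □

## 3. Mesh Independence

### 3.1. Approximate Level Sets

A path is now a connected subset of $Z_\delta(b)$ with $\delta=C\sqrt\eta$. We show that, for most $b$, no such subset can leave a box at three separated places.

Let $Q\subset R^{n+1}$ be a box, and let $F$ map a neighborhood of $z\in Q$ to $R^n$. A *chart* for $F$ at $z$ is a homeomorphism from a neighborhood of $z$ in $Q$ onto $U'\times I$, with $U'\subset R^n$ open, under which $F$ becomes the projection onto $U'$. For $z\in\operatorname{int}Q$, we require that $I=(-1,1)$ and that the neighborhood avoid $\partial Q$. For $z\in\partial Q$, we require that $I=[0,1)$ and that $\partial Q$ correspond to $U'\times\{0\}$.

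**Proposition 10.** *Let $\{F_\pi\}$ be a definable family of continuous maps from open subsets of $R^{n+1}$ to $R^n$. There is a definable family of sets $\Sigma_\pi\subset R^n$ of dimension less than $n$ such that $F_\pi$ has a chart at every point $z\in Q$ of its domain with $F_\pi(z)\notin\Sigma_\pi$.*

*Proof.* Apply Lemma 2(1) to the projection $(\pi,b,z)\mapsto(\pi,b)$ on the set $\{z\in Q,\ b=F_\pi(z)\}$, with the subset $\{z\in\partial Q\}$. Let $\Sigma_\pi$ be the union of the boundaries of the slices of the pieces at $\pi$. It has dimension less than $n$.

If $F_\pi(z)\notin\Sigma_\pi$, then over a ball $U'$ around $F_\pi(z)$ we have

$$\big(F_\pi^{-1}(U')\cap Q,\ F_\pi^{-1}(U')\cap\partial Q\big)\cong U'\times(L,L_0).$$

Counting dimensions gives $\dim L\le1$ and shows that $L_0$ is finite. Near the point corresponding to $z$, the set $L$ is therefore a star with $l\ge0$ legs.

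The local homology of $U'\times L$ at this point is $\mathbb Z^{l-1}$ in degree $n+1$ if $l\ge1$, and $\mathbb Z$ in degree $n$ if $l=0$. It must agree with the local homology of $Q$ at $z$. Hence $l=2$ at interior points and $l=1$ at boundary points, which gives the chart. □

For a box $Q\subset R^n\times[0,T]$ and $\delta,r\in(0,1]$, let $E(Q,\delta,r)$ be the set of $b\in P$ for which some component of $Z_\delta(b)\cap Q$ contains three points of $\partial Q$ at mutual distances at least $r$. Hausdorff limits of continua are continua, so this set is closed. In Setting II, it is closed jointly in $(a,b)$.

**Proposition 11.** *There is a constant $C$, depending on $Q$, such that*

$$|E(Q,\delta,r)|\le C\big(\delta^{2\gamma}+\delta/r\big).$$

*Proof.* We may assume that $\delta$ is small. We treat $C^k$ data first.

*Step 1: approximation.* Put $\rho=\delta^{2/k}$. Take the partition of unity formed by the tensor product cubic B-splines on a grid of width $\rho$. Use it to glue the Taylor polynomials of $g$ of degree $k-1$ at the grid points, and likewise those of $A$ and $B$ of degree $k-2$. This gives piecewise polynomial $C^2$ maps $\tilde g,\tilde A,\tilde B$ of bounded degree. The derivatives of $g-\tilde g$ of order $i\le2$ are $O(\rho^{k-i})$, and those of $A-\tilde A$ and $B-\tilde B$ of order $i\le1$ are $O(\rho^{k-1-i})$.

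Let $Y_1,\dots,Y_J$ be the nonempty intersections of $Y$ with the closed grid cubes, so that $J\le C\rho^{-d}$. Put

$$G_j(x)=\max_{y\in Y_j}\tilde g(x,y)+\sigma_j,\qquad\tilde\psi=\Lambda\max\{0,G_1,\dots,G_J\}.$$

Choose the constants $|\sigma_j|\le\delta^2$ so that no $n+1$ of the $G_j$ have a common zero. This is possible because a Lipschitz image of $R^n$ in $R^{n+1}$ has measure zero.

The function $\tilde\psi+\frac M2\|\cdot\|^2$ is convex, and $|\psi-\tilde\psi|\le C\delta^2$. Define $\tilde X,\tilde V,\tilde\Phi$ from $\tilde\psi,\tilde A,\tilde B$ as before. The pair $(\tilde X(w),\tilde V(w))$ satisfies (5) with $\zeta=C\delta^2$. Hence (6) gives

$$\|X-\tilde X\|+\|\Phi-\tilde\Phi\|\le C_1\delta\quad\text{on }Q. \tag{7}$$

The Lipschitz constant of $\tilde\Phi$ on $Q$ is bounded independently of $\delta$.

For $b\in P$, let $U$ be the open ball of radius $\delta'=(C_1+2)\delta$ around $b$, and put

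$$W=\{(w,\tau)\in Q:\ \tilde X(w)\in\overline D,\ \tilde\Phi(w,\tau)\in U\}.$$

By (7), $W$ contains $Z_\delta(b)\cap Q$. We claim that

$$G_j(\tilde X(w))\le0\quad\text{for all }j\text{ and all }(w,\tau)\in W. \tag{8}$$

Otherwise, $\tilde V(w)/\Lambda$ is a convex combination of gradients $\nabla_x\tilde g(\tilde X(w),y)$ with $g(\tilde X(w),y)\ge-C\delta^2\ge-\omega$. Then (2) gives $\|\tilde V(w)\|\ge\Lambda c>R_0$, whereas $\tilde\Phi(w,\tau)\in U$ gives $\|\tilde V(w)\|\le R_0$.

By (8), $G(\tilde X(w))\le C\delta^2$, so $\tilde X(w)\in D$. Thus $W$ is relatively open in $Q$, and $\tilde\Phi:W\to U$ is proper.

*Step 2: local models.* Cover $\overline D$ by at most $C\rho^{-n}$ open cubes $O$ of side $2\rho$. For such a cube and a set $S\subset\{1,\dots,J\}$ with at most $n$ elements, put $\psi_S=\Lambda\max\{0,\ G_j:j\in S\}$. Define the *model* $F_{O,S}$ by

$$F_{O,S}(x+v/2M,\ \tau)=\tilde A(x)+\tau\tilde B(x)+v,\qquad x\in O,\ v\in\partial\psi_S(x),\ \tau\in R.$$

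Since $\psi_S+\frac M2\|\cdot\|^2$ is convex, this is a continuous map on an open subset of $R^{n+1}$. Its graph is described by a first-order formula of bounded length in polynomials of bounded degree. Taking the coefficients as parameters, all models belong to finitely many semialgebraic families that do not depend on $\delta$. The number of models is at most

$$C\rho^{-n}J^n\le C\rho^{-n(d+1)}=C\delta^{2\gamma-1}. \tag{9}$$

Let $z=(w,\tau)\in W$ and $x=\tilde X(w)$. Choose $O\ni x$ and $S=\{j:G_j(x)=0\}$, which has at most $n$ elements. By (8), $\tilde\psi=\psi_S$ near $x$. Therefore $\tilde\Phi=F_{O,S}$ near $z$.

*Step 3: the exceptional values.* Let $\Sigma$ be the union, over all models, of the sets given by Proposition 10. Also take a grid of coordinate hyperplanes in $R^{n+1}$, with spacing $r/(2\sqrt{n+1})$, none of which contains a face of $Q$. These hyperplanes meet $\partial Q$ in at most $C/r$ boxes of dimension $n-1$. Let $\Sigma'$ be the image of these boxes under $\tilde\Phi$.

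By Lemma 2(2), (9) and the Lipschitz bound on $\tilde\Phi$, the points of $P$ within distance $\delta'$ of $\Sigma\cup\Sigma'$ have measure at most $C(\delta^{2\gamma}+\delta/r)$. It remains to show that any other $b\in P$ lies outside $E(Q,\delta,r)$.

*Step 4: each component has at most two exits.* For such $b$, the proper map $F=\tilde\Phi|_W:W\to U$ has a chart at every point. Its fibers are thus compact one-dimensional manifolds, whose boundary points are exactly their points on $\partial Q$.

The restriction of $F$ to $W\cap\partial Q$ is a proper local homeomorphism, hence a finite covering of the ball $U$. So $W\cap\partial Q$ is a finite union of disjoint *sheets*, each mapped homeomorphically onto $U$. A sheet is connected and avoids the hyperplanes of Step 3, so its diameter is less than $r$.

Fix $b'\in U$. Cover each component $\ell$ of $F^{-1}(b')$ by finitely many small charts centered on $\ell$, and call their union $\mathcal N_\ell$. We may take these unions to be pairwise disjoint. Since $F$ is open, two charts that overlap above $b'$ also overlap above every nearby $b''$. Hence $\mathcal N_\ell\cap F^{-1}(b'')$ is nonempty and connected. By properness, these sets cover $F^{-1}(b'')$, so they are its components.

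It follows that, for each sheet $\Delta$, the following property of $z\in W$ is locally constant: *$z$ lies in the same component of its fiber as the point of $\Delta$ above $F(z)$.* If one component of $W$ met three sheets, their three points above $b$ would thus lie on one component of $F^{-1}(b)$. But that component has at most two boundary points.

So each component of $W$ meets at most two sheets. Since $Z_\delta(b)\cap Q\subset W$, we conclude that $b\notin E(Q,\delta,r)$.

For analytic data, no approximation is needed. Take $\tilde X=X$ and $\tilde\Phi=\Phi$, and define $W$ in the same way. The argument of Proposition 9(1) shows that $X(w)\in\Omega$ on $W$. The restriction of $\Phi$ to $\{X(w)\in D\}$ is definable, also as a family in $a$, and serves as the only model. Steps 3 and 4 then give the bound with $2\gamma=1$. □

### 3.2. Convergence of the Paths

**Theorem 12.** *Suppose that Assumptions 3–6 hold, and consider Setting I or Setting II.*

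1. *For almost every parameter, $\Gamma_*$ is an arc of finite length from $(x^0,1)$ to a point $(x^*,t_c)$, which is its only point at the level $t_c$. In Setting II, $x^*$ is a KKT point for the objective $f(x)+q^Tx$.*
2. *For these parameters, $\overline\Gamma\to\Gamma_*$ in the Hausdorff metric along every sequence of schemes whose errors tend to zero.*
3. *For every $\eta\in(0,\eta_0]$ and $r>0$, there is a set of parameters of measure at most*
$$C\big(\eta^\gamma+\sqrt\eta/r\big)$$
*outside which every output of every scheme with error at most $\eta$ lies within distance $r$ of $x^*$.*

*Proof.* Fix a parameter and a sequence of schemes whose errors tend to zero. By Propositions 8 and 9, every Hausdorff limit of the sets $\overline\Gamma$ is a continuum in $Z$ that contains $(x^0,1)$ and meets the level $t_c$. Such limits exist by compactness. Hence $\Gamma_*$ meets that level.

In Setting II, the change of variables $(x^0,q)\mapsto(a,b)$ preserves measure. By Fubini's theorem, the bound of Proposition 11 therefore holds for the corresponding closed sets of parameters.

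(1) Apply the coarea inequality to $\Phi$, or to $(a,z)\mapsto(a,\Phi(z))$ in Setting II. For almost every parameter, $Z_0(b)$ has finite length, so its components are arcwise connected [20, Chapter 3].

Consider the countably many boxes in $R^n\times[0,T]$ whose corners have rational $w$-coordinates and rational $\tau/T$. Let $\delta\to0$ in Proposition 11, for each such box and each rational $r$. For almost every parameter, we obtain:

$$\text{no component of }Z_0(b)\cap Q\text{ contains three points of }\partial Q,\text{ for any of these boxes }Q. \tag{10}$$

It follows that $Z_0(b)$ cannot contain three arcs that start at one point $z$ and are otherwise disjoint. Indeed, they would leave a small box around $z$ at three different points. If $z$ lies at the level $\tau=0$ or $\tau=T$, even two such arcs are excluded, because $z$ itself is then a third point of $\partial Q$.

Take an arc $\ell$ in the lift of $\Gamma_*$ from the initial point to the level $T$. By the last remark, $\ell$ meets that level only at its end. If the lift of $\Gamma_*$ had a point outside $\ell$, an arc from that point to its first intersection with $\ell$ would produce one of the excluded configurations. Thus the lift equals $\ell$, and Proposition 9(2) proves item 1.

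(2) Every Hausdorff limit of the sets $\overline\Gamma$ is a subcontinuum of the arc $\Gamma_*$ containing both of its ends. It therefore equals $\Gamma_*$.

(3) Let $\delta=C\sqrt\eta$ be as in Proposition 9(3), and let $r'\le\min\{1,T\}$. The lifts of $\overline\Gamma$ and $\Gamma_*$ lie in $Z_\delta(b)\subset Q_0$ and share the initial point $z_0=(x^0,0)$. So their union is connected.

Let $z_1$ and $z_2$ be the lifts of $x^*$ and of an output $x$. These two points lie on the face $\tau=T$ of $Q_0$, while $z_0$ lies on the face $\tau=0$. If $b\notin E(Q_0,\delta,r')$, we must have $\|z_1-z_2\|<r'$. Since $X$ is Lipschitz, Proposition 9 gives

$$\|x-x^*\|\le C_2(r'+\sqrt\eta).$$

If $r\ge2C_2\sqrt\eta$, take $r'=\min\{1,T,r/2C_2\}$ and apply Proposition 11. For smaller $r$, the claimed bound exceeds the measure of the parameter set once $C$ is large. □

For the unperturbed objective, strong regularity carries the conclusion down to $t=0$.

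**Corollary 13.** *Suppose that Assumptions 3–6 hold and that all KKT points of (1) are strongly regular. Let $q=0$ and $t_c=0$. Then almost every $x^0\in\widehat\Omega$ determines a KKT point $\bar x(x^0)$ with the following property. For every sufficiently small $\eta$, outside a set of starting points of measure at most $C\eta^\gamma$, every output of every scheme with error at most $\eta$ lies within $C\sqrt\eta$ of $\bar x(x^0)$.*

*Proof.* The KKT points form a compact discrete set, so they are finitely many, say $\bar x_1,\dots,\bar x_p$. By Definition 1 and the contraction principle, there is $t_*>0$ such that, for $0\le t\le t_*$ and small $b'$, the inclusion

$$b'\in(1-t)\nabla f(x)+t(x-x^0)+N(x)$$

has exactly one solution $x_i(t,b')$ near each $\bar x_i$. These solutions are Lipschitz in $(t,b')$, uniformly in $x^0$. By compactness, we may assume that there are no other solutions in $\Omega$.

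By Proposition 9(3) in Setting II with $q=0$, each $(x,t)\in\overline\Gamma$ with $t\le t_*$ satisfies

$$\|x-x_i(t,0)\|\le C\sqrt\eta \tag{11}$$

for some $i$. For small $\eta$, this index is unique and locally constant.

Now use Setting I with stopping level $t_*$. For almost every $x^0$, Theorem 12 gives an arc ending at $x_{i_0}(t_*,0)$ for some $i_0$. Put $\bar x(x^0)=\bar x_{i_0}$. Let $z_i$ be the lift of $(x_i(t_*,0),t_*)$. The points $z_i$ and the initial point are at mutual distances at least some $r_0\in(0,1]$ independent of $x^0$.

Choose $\delta=C'\sqrt\eta$ with $C'$ large. By Proposition 9 and the Lipschitz continuity of $\Phi$, we can arrange two things.

- Points of $\Gamma$ with $t\ge t_*$ lift into $Z_{\delta/2}(x^0)$, and sufficiently close lifts are joined by segments in $Z_\delta(x^0)$.
- The lift of a point at the level $t_*$ satisfying (11) is joined to $z_i$ by a segment in $Z_\delta(x^0)$.

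Let $K$ be the component of $Z_\delta(x^0)$ containing the initial point. It contains $z_{i_0}$. If $x^0\notin E(Q_0,\delta,r_0)$, it contains no other $z_i$.

Call a point of $\Gamma$ with $t\ge t_*$ *good* if its lift lies in $K$. Call a point with $t\le t_*$ *good* if (11) holds with $i=i_0$. Both conditions are locally constant, and they agree at $t=t_*$. Since $\Gamma$ is connected and its initial point is good, all its points are good. Letting $t\to0$ in (11) bounds the outputs, and Proposition 11 bounds the exceptional set. □

*Remarks.* (i) Let $Y$ be a finite union of boxes, each carrying a uniform grid of width $h$ that includes its faces. A maximizer of $g(x,\cdot)$ is a critical point on the face containing it in its relative interior. Hence the first term of the error is $O(h^2)$. If also $\alpha(c_1+c_2)=O(h^2)$, the exceptional set in Corollary 13 has measure $O(h^{2\gamma})$. This is $O(h^{1-\kappa})$ for every $\kappa>0$ for $C^\infty$ data, and $O(h)$ for analytic data.

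(ii) The exceptional sets are the same for all schemes with error at most $\eta$. No condition links $\theta$ or $\lambda^0$ to $m$, and the FACH and MFACH select the same point. This is due to the flattening: by (F1), constraints with slack greater than $\eta$ do not enter the first equation of (3), however many they are.

(iii) The flattening width must be small. We make no claim about the particular parameter values used in the experiments of [1].

## 4. An Example Attaining the Rate

**Example 14.** Let $n=2$, $Y=[-1,1]\cup\{2\}$ and

$$f(x)=x_2-x_1^2,\qquad g(x,y)=\begin{cases}yx_1-y^2/2-x_2&\text{for } y\text{ near }[-1,1],\\ x_2-1/2&\text{for } y\text{ near }2.\end{cases}$$

Then $\Omega=\{x_1^2/2\le x_2\le1/2\}$ is convex, and Assumptions 3–6 hold with $\gamma=1/2$. The KKT points are $(0,0)$ and $(\pm1,1/2)$. Each has independent active gradients, positive multipliers and a nonsingular reduced Hessian, so each is strongly regular.

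Take $y=2$ together with an even number of equally spaced points of $[-1,1]$, including both ends, with spacing $h\le1/2$. This grid contains $\pm h/2$. Let $\alpha(c_1+c_2)\le h^2/10$, with the other parameters of the scheme arbitrary. The error is at most $\eta=h^2/4$. Let $q=0$, write $s=(1-t)/t$, and consider the starting points

$$0<x_1^0<h/16,\qquad1/8\le x_2^0\le1/5. \tag{12}$$

They lie in $\widehat\Omega=[0,1/32]\times[1/8,1/5]$ and have measure $3h/640=3\sqrt\eta/320$.

*The limit path leads to $(1,1/2)$.* If $x_1=0$, then $N(x)\subset\{0\}\times R$. Such a point cannot belong to $Z$ for $t>0$, since $x_1^0\ne0$. So the limit path stays in $x_1>0$.

For $0<x_1<1$, the equations of $Z$ read

$$x_1(1-2s+\beta)=x_1^0,\qquad x_2-x_2^0+s-\beta+\beta'=0,$$

where $\beta,\beta'\ge0$ are the multipliers of the lower and upper boundaries. If $s\ge2$, the first equation gives $\beta>2s-1>0$. Then $x_2=x_1^2/2<1/2$ and $\beta'=0$, so the second gives $\beta<s+1/2$, a contradiction. Hence the limit path is at $(1,1/2)$ for $0<t\le1/3$.

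*The discretized path stays in $|x_1|<h/8$.* Suppose that it reaches $x_1=h/8$. There, the constraint with $y=h/2$ has the value $-h^2/16-x_2$, which is negative by (F3). Every other grid constraint with $y\in[-1,1]$ is smaller by at least $h^2/8$, so it has weight zero by (F1). Thus (3) gives

$$\frac h8(1-2s)+\frac{\beta h}2=x_1^0,\qquad x_2-x_2^0+s-\beta+\beta'=0$$

with $\beta,\beta'\ge0$. Since $x_2>-h^2/16$, the second equation gives $\beta\ge\max\{0,s-1/4\}$. The first then gives

$$x_1^0\ge h\Big(\frac18-\frac s4+\frac12\max\Big\{0,s-\frac14\Big\}\Big)\ge\frac h{16},$$

contrary to (12). By symmetry, reaching $x_1=-h/8$ would require $x_1^0\le-h/16$.

So for every $t_c\le1/3$ and every starting point in (12), each output is at distance greater than $1/2$ from $(1,1/2)$. The grid creates a vertex near the unstable KKT point $(0,0)$, and this vertex traps the path. The exponent $1/2$ for analytic data therefore cannot be increased, either in Setting I of Theorem 12 or in Corollary 13.

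## 5. Conclusions

For sufficiently smooth semi-infinite programs satisfying the conditions of [1], the flattened aggregate constraint homotopy has a limit path that depends on neither the grid nor the smoothing parameters. This path is an arc for almost every starting point, up to any positive stopping level, and up to the KKT point after a generic linear perturbation of the objective. When the KKT points are strongly regular, the starting points for which a scheme of error $\eta$ selects a different one have measure $O(\eta^\gamma)$. The exponent is optimal for analytic data and tends to the optimal value as the smoothness increases.

The threshold $k>2n(d+1)$ comes from the count (9), and we do not claim that it is the least possible. It would be of interest to know whether a threshold independent of $n$ suffices.
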